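\documentclass[11pt,letterpaper,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,mathtools,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\us}{\underline{s}}
\title{Testing Conditional Distribution Equality Beyond the $n^{-1/4}$ Rate:\\ Optimal Use of Smooth Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

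\begin{document}
\maketitle

\begin{abstract}
Generative models allow two conditional distributions to be compared without smoothing over the conditioning variable. The test of Jin, Zhang, Yang and Shao evaluates two fitted generators $O(n)$ times and detects discrepancies of order $n^{-1/4}$. We show that the same number of evaluations yields a polynomially faster rate once the true or the fitted generators are H\"older smooth in their noise input. With $Q$ evaluations, smoothness $s$ and noise dimension $d$, the minimax separation rate is $n^{-1/2}+Q^{-(d_*+2s)/(4d_*+4s)}$. Here $d_*=d$ for the Gaussian kernel and $d_*=d-\min(s,1)$ for the Laplacian kernel. Our upper and lower bounds agree up to constants, apart from a logarithmic factor when $d_*=0$. For the Laplacian kernel and Lipschitz generators with scalar noise, $O(n)$ evaluations give the rate $\sqrt{\log n/n}$. The squared generator error enters the squared separation with constant one, which is optimal. No constant depends on the conditioning variable, and the statistic is exactly standard normal under the null for arbitrary generators.
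\end{abstract}

\noindent\textbf{Keywords.} Conditional distribution; generative model; kernel mean embedding; minimax testing; randomized quadrature.

\noindent\textbf{MSC codes.} 62G10, 62C20, 65C05

\section{Introduction}

Conditional distribution equality (CDE) testing asks whether two responses have the same law once a covariate is fixed. The question underlies calibration checks, comparisons of regression curves and the validation of simulators \citep{CNB}. In these applications the covariate is often an image or a learned representation, so guarantees that do not depend on its dimension are of particular value.

Formally, we observe $2n$ independent copies of $(X,Y,Z)\in\R^{d_X}\times\R^{d_X}\times\R^{d_Z}$ and wish to test
\begin{equation}
H_0:\ \PP_{X\mid Z}=\PP_{Y\mid Z}\quad\text{almost surely}.
\end{equation}
The dependence between $X$ and $Y$ given $Z$ is unrestricted. Departures from $H_0$ are measured by the expected conditional maximum mean discrepancy (ECMMD), denoted by $\delta$.

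\citet{JZYS} fit a conditional generator for each response and draw a fixed number of synthetic responses at each held-out covariate. Their Theorem~2.4 gives a normal null limit when both generators are consistent. Their Theorem~2.5 treats alternatives with $\delta\asymp n^{-\alpha}$ when both generators have error $o(n^{-\alpha})$. The power tends to one if $\alpha<1/4$ and to the nominal level if $\alpha>1/4$. They interpret this threshold as the cost of allowing a high-dimensional $Z$.

In this work we show that the threshold is set by the way the generators are evaluated. A generator is a deterministic function of a covariate and a noise vector, and the analyst is free to choose the noise. We concentrate the evaluations on a subset of the observations and choose the noise by a quadrature rule. For the Laplacian kernel we also reduce each response to one random bit. The generator then has to be explored only near the noise values at which this bit changes, which saves up to one dimension. With the same total number of evaluations, the threshold becomes
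\begin{equation}\label{eq:threshold}
\frac14+\frac{s}{4(d_*+s)},
\end{equation}
where $s$ is the smoothness in the noise and $d_*$ is the effective noise dimension. Nothing is assumed about the dependence on $Z$. We also prove that no test with black-box access to the generators has a larger threshold in the worst case.

\subsection{Related Literature and Our Contributions}

\citet{CNB} test $H_0$ by estimating ECMMD on a nearest-neighbor graph. \citet{GHYS} use generators in the problem where each sample has its own covariates. The closest work on generation budgets is \citet{SMYS}, who test which of two given generators is closer to the truth. Their Theorem~4 shows that, with $Q$ draws, differences in squared ECMMD of smaller order than $Q^{-1/2}$ cannot be detected uniformly, even if the generator and the covariate are chosen adaptively. This is the counterpart of the $n^{-1/4}$ rate for their problem. In their model each draw is a fresh random response, as it is in the likelihood-free testing problem of \citet{GP}. We let the test choose the noise as well.

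Several of our tools come from numerical integration. Control variates built from piecewise polynomials, and lower bounds built from bumps with random signs, are classical \citep{Bakh,Novak}. \citet{NMB} and \citet{Bharti} use smoothness of a generator to speed up the estimation of an unconditional MMD with a smooth kernel. Refining only near a level set, and calling an expensive model only where a surrogate is inconclusive, are ideas from the estimation of failure probabilities \citep{BCGM,LX}. Random partitions were used to represent the Laplacian kernel by \citet{RR}; our version is the classical random telegraph signal. The calibration is an elementary variant of testing by betting \citep{SR}. Our treatment of fitted models as black boxes in the lower bound follows the structure-agnostic viewpoint of \citet{BKW}.

Our main contribution is the minimax rate for every sample size, budget, noise dimension and smoothness, for both kernels singled out by \citet{JZYS}. The two kernels have different exponents, and the rougher kernel is the cheaper one. We also weaken the accuracy requirement. For smooth fitted generators, only the error $\epsilon$ in the \emph{difference} of the two fitted laws matters, and power is governed by $\delta^2-\epsilon^2$. Finally, the null distribution is exact, with no consistency or nondegeneracy condition.

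\subsection{Notation}

Let $\cK$ be a measurable, nonconstant, positive definite kernel on $\R^{d_X}$ with $\cK(x,x)\le1$ and separable reproducing kernel Hilbert space $\cH$. Put $\phi(x)=\cK(x,\cdot)$, and $\|\nu\|_\cK=\|\int\phi\,d\nu\|_\cH$ for a finite signed measure $\nu$. The Gaussian and Laplacian kernels with bandwidth $\gamma$ are $\exp\{-\|x-y\|_2^2/(2\gamma^2)\}$ and $\exp(-\|x-y\|_1/\gamma)$. For these kernels, $\|\nu\|_\cK^2$ is the integral of the squared modulus of the Fourier transform of $\nu$ against a Gaussian or a product Cauchy density, respectively. It is therefore positive when $\nu\ne0$.

We write $|x|$ for the maximum norm of a vector, $\iota_x$ for the point mass at $x$, and $\Phi$ for the standard normal distribution function. The noise $U$ is uniform on $[0,1]^d$; see Remark~\ref{rem:noise} for other laws. Unless stated otherwise, the positive constants $c,C,C_0,C_1,C_2$ depend only on $\cK$, $d_X$, $d$ and $s$. The values of $c$ and $C$ may change from line to line.

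\section{Conditional Distribution Equality Testing via Designed Sampling}

We first describe the population quantities and their representation by features. We then construct the test and state its level, its power and the matching lower bound. The proofs are in the Supplementary Material.

\subsection{Population CDE measure}

The last $n$ observations are used to fit measurable generators $\wh\bG_X,\wh\bG_Y:\R^{d_Z}\times[0,1]^d\to\R^{d_X}$ by any method. Except in Corollary~\ref{cor}, probabilities are conditional on this training step. Let $\wh\PP_{X\mid z}$ and $\wh\PP_{Y\mid z}$ be the laws of $\wh\bG_X(z,U)$ and $\wh\bG_Y(z,U)$. Define
\begin{equation}
\delta^2=\E\|\PP_{X\mid Z}-\PP_{Y\mid Z}\|_\cK^2,\qquad
\epsilon^2=\E\big\|(\wh\PP_{X\mid Z}-\wh\PP_{Y\mid Z})-(\PP_{X\mid Z}-\PP_{Y\mid Z})\big\|_\cK^2 .
\end{equation}
A \emph{call} is one evaluation of one generator at a chosen point $(z,u)$. The budget is $Q\ge1$ calls.

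Fix $s>0$ and $L\ge1$, and put $r=\lceil s\rceil$ and $\us=\min(s,1)$. A map on $[0,1]^d$ is \emph{$(s,L)$-smooth} if each of its coordinates $g$ is $r-1$ times continuously differentiable and satisfies
\[
|g(u)-g(u')|\le L|u-u'|^{\us},\qquad |\partial g(u)-\partial g(u')|\le L|u-u'|^{s-r+1}
\]
for every partial derivative $\partial$ of order $r-1$. A generator $\bG$ is $(s,L)$-smooth if $\bG(z,\cdot)$ is so for every $z$. The case $s=1$ is Lipschitz continuity in the noise.

We consider three settings.
\begin{enumerate}[label=(\Roman*),leftmargin=3em]
\item The kernel is general and no smoothness is used. Put $\rho=1/2$ and $L=1$.
\item The kernel is Gaussian. Put $d_*=d$.
\item The kernel is Laplacian. Put $d_*=d-\us$.
\end{enumerate}
In (II) and (III), let
\begin{equation}
\rho=\frac{d_*+2s}{2d_*+2s}\in(1/2,1].
\end{equation}
Put $\Lambda=\log(eQ)$ if $d_*=0$, and $\Lambda=1$ in all other cases.

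The test uses a possibly random \emph{feature} $\psi$, with values in the unit ball of a Hilbert space, such that
\begin{equation}\label{eq:feature}
\E\langle\psi(x),\psi(y)\rangle=\cK(x,y).
\end{equation}
In (I) and (II) we take $\psi=\phi$. In (III) we take independent Poisson processes $\Pi_1,\dots,\Pi_{d_X}$ on $\R$ with rate $1/(2\gamma)$, and set
\[
\psi(x)=\prod_{l=1}^{d_X}(-1)^{\#\{\Pi_l\cap(\min(0,x_l),\,\max(0,x_l)]\}}\in\{-1,1\}.
\]
Then \eqref{eq:feature} holds because $\E(-1)^{\mathrm{Poisson}(\lambda)}=e^{-2\lambda}$. Call a point $x$ \emph{$t$-near} if $\Pi_l$ meets $[x_l-t,x_l+t]$ for some $l$. We will use two facts:
\begin{equation}\label{eq:near}
\begin{gathered}
\PP(x\text{ is $t$-near})\le d_Xt/\gamma;\\
\psi(y)=\psi(x)\quad\text{if $x$ is not $t$-near and }|y-x|\le t.
\end{gathered}
\end{equation}

With $\psi$ independent of the data, let $D=\int\psi\,d(\PP_{X\mid Z}-\PP_{Y\mid Z})$, and define $\wh D$ in the same way from the fitted laws. By \eqref{eq:feature} and Fubini's theorem,
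\begin{equation}\label{eq:D}
\|D\|\le2,\qquad \E\|D\|^2=\delta^2,\qquad \E\|\wh D-D\|^2=\epsilon^2 .
\end{equation}
In setting (III), $\wh D$ is a scalar. The test never needs the full kernel embedding.

\subsection{Testing procedure}

Fix $z$ and $\psi$, and let $G$ be either $\wh\bG_X(z,\cdot)$ or $\wh\bG_Y(z,\cdot)$. We estimate $\int\psi(G(u))\,du$ by
\begin{equation}\label{eq:I}
I(G)=\int_{[0,1]^d}f_0(u)\,du+\frac1N\sum_{j=1}^N\{f_1(U_j)-f_0(U_j)\},
\end{equation}
where $U_1,\dots,U_N$ are fresh independent copies of $U$. The function $f_0$ is a rough approximation of $\psi\circ G$ whose integral requires no further calls. The function $f_1$ is a finer approximation. In setting (I), we take $f_0=0$, $f_1=\psi\circ G$ and $N=\lceil\sqrt Q\rceil$.

\smallskip
\noindent\textit{Interpolation.}
In (II) and (III), let $k=2^J$ be the largest power of two with $k^{2d_*+2s}\le Q$, and draw $V$ uniformly from $[0,1]^d$. Partition $[0,1]^d$ into cubes of side $1/k$. On the cube with lower corner $u_0$, let $p$ be the polynomial of degree at most $r-1$ in each variable that agrees with $G$ at the $r^d$ nodes
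\[
u_0+(j+V)/(rk),\qquad j\in\{0,\dots,r-1\}^d .
\]
The Lagrange basis polynomials are bounded on the cube, uniformly in $V$ and $k$. Interpolation reproduces the Taylor polynomial of degree $r-1$. Hence there is $C_0$ such that
\begin{equation}\label{eq:interp}
\sup_u|G(u)-p(u)|\le h:=C_0Lk^{-s}\qquad\text{whenever $G$ is $(s,L)$-smooth}.
\end{equation}

\smallskip
\noindent\textit{Gaussian kernel.}
Compute $p$ on every cube. Take $f_0=\psi\circ p$, $f_1=\psi\circ G$ and $N=\lceil Lk^d\rceil$.

\smallskip
\noindent\textit{Laplacian kernel.}
Take $N=\lceil k^{d_*+s}\rceil$ and $h_\ell=2L2^{-\ell\us}$. A dyadic cube of level $\ell$ has side $2^{-\ell}$. Its \emph{reference point} is its lower corner plus $2^{-\ell}V$. Begin by visiting $[0,1]^d$. On visiting a cube of level $\ell$, compute the value $y$ of $G$ at its reference point and proceed as follows.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
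\item If $y$ is not $h_\ell$-near, declare the cube \emph{settled} and put $f_0=f_1=\psi(y)$ on it.
\item If $y$ is $h_\ell$-near and $\ell<J$, visit the $2^d$ children of the cube.
\item If $y$ is $h_\ell$-near and $\ell=J$, compute $p$ on the cube and put $f_0=\psi\circ p$ there. Put $f_1(u)=\psi(G(u))$ if $p(u)$ is $2h$-near, and $f_1(u)=f_0(u)$ otherwise.
\end{enumerate}
Thus a point $U_j$ in \eqref{eq:I} costs a call only if it lies in a cube of type (c) and $p(U_j)$ is $2h$-near.

\smallskip
\noindent\textit{Test statistic.}
Let $W$ be the projection of $I(\wh\bG_X(Z,\cdot))-I(\wh\bG_Y(Z,\cdot))$ onto the centered ball of radius $2$. The two terms share $\psi$ and $V$. Lemma~\ref{lem:witness} below bounds the expected cost of $W$ by $C_1L\Lambda Q^{1-\rho}$. Accordingly, we use the first
\[
m=\min\big\{n,\ \lfloor Q^\rho/(2C_1L\Lambda)\rfloor\big\}
\]
observations. For $i=1,\dots,m$, draw $\psi_i$ and compute $W_i$ at $Z_i$, with independent auxiliary randomness for each $i$. If the budget runs out, set all unfinished $W_i$ to zero. Define
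\[
S_i=\tfrac1{16}\big\langle\psi_i(X_i)-\psi_i(Y_i),\,W_i\big\rangle\in[-\tfrac14,\tfrac14],
\]
and, for $t\in[0,1]$,
\begin{equation}\label{eq:F}
F_0(t)=t,\qquad F_i(t)=F_{i-1}(t)+S_iF_{i-1}(t)\{1-F_{i-1}(t)\}.
\end{equation}
Each update is an increasing bijection of $[0,1]$, so $F_m$ is a continuous distribution function. Draw $P^*$ from $F_m$ and put $T^*=\Phi^{-1}(1-P^*)$. At level $\tau\in(0,1)$, we reject $H_0$ when $T^*>\Phi^{-1}(1-\tau)$.

\subsection{Theoretical properties}

The following assumption is needed only for power in settings (II) and (III). In setting (I) we put $\zeta=0$.

\begin{assumption}\label{ass}
There are measurable $(s,L)$-smooth generators $\bG_X^\circ$ and $\bG_Y^\circ$ such that
\begin{equation}\label{eq:zeta}
\sum_{A\in\{X,Y\}}\E\big\|\phi(\wh\bG_A(Z,U))-\phi(\bG_A^\circ(Z,U))\big\|_\cH^2\le\zeta^2 .
\end{equation}
\end{assumption}

If the fitted generators are smooth, the assumption holds with $\zeta=0$. If the true generators are smooth, we may use them as $\bG_X^\circ$ and $\bG_Y^\circ$. The left side of \eqref{eq:zeta} is then the estimation error controlled by Assumption~2.3(b) of \citet{JZYS}, and the fitted generators need not be continuous.

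\begin{lemma}\label{lem:witness}
For arbitrary generators, computing $W$ takes at most $C_1L\Lambda Q^{1-\rho}$ calls in expectation. The number of calls is deterministic in \textup{(I)} and \textup{(II)}, and is at most $C\sqrt Q$ in \textup{(III)}. In setting \textup{(I)}, and under Assumption~\ref{ass} in \textup{(II)} and \textup{(III)},
\[
\E\|W-D\|^2\le(\epsilon+C_2\sqrt L\,\zeta)^2+CLQ^{-\rho}.
\]
\end{lemma}

We begin with the null distribution.

\begin{theorem}\label{th:null}
Under $H_0$, $T^*\sim\cN(0,1)$ for all $n$ and $Q$, all fitted generators and all choices of $(s,L)$.
\end{theorem}

In particular, a wrong guess of the smoothness affects neither the level nor the budget. The next theorem is our main upper bound. It is stated in terms of the effective sample size
\[
n_*=\min\{n,\ Q^\rho/(L\Lambda)\}.
\]

\begin{theorem}\label{th:power}
In setting \textup{(I)}, and under Assumption~\ref{ass} in \textup{(II)} and \textup{(III)}, every law of $(X,Y,Z)$ satisfies
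\[
\PP\{T^*\le\Phi^{-1}(1-\tau)\}\le\frac C\tau\exp\Big[-c\,n_*\big\{\delta^2-(\epsilon+C_2\sqrt L\,\zeta)^2\big\}\Big]+e^{-c\sqrt Q}.
\]
\end{theorem}

For comparison, the test of \citet{JZYS} makes $4n$ calls when it draws one synthetic response per generator and observation. Their Assumption~2.3(b) states, for the Gaussian and Laplacian kernels, that there are true generators $\bG_X,\bG_Y$ with
\begin{equation}\label{eq:their}
\sum_{A\in\{X,Y\}}\E\big\|\phi(\wh\bG_A(Z,U))-\phi(\bG_A(Z,U))\big\|_\cH^2=o(n^{-2\beta}),
\end{equation}
where the expectation includes the training step.

\begin{corollary}\label{cor}
In setting \textup{(II)} or \textup{(III)}, let $Q=4n$ and fix $(s,L)$. Consider any sequence of laws with $\delta\asymp n^{-\alpha}$, where $d_Z$ may vary with $n$. Suppose that \eqref{eq:their} holds with $\beta\ge\alpha$, and that either the true or the fitted generators are $(s,L)$-smooth. If $\alpha<\rho/2$, the power tends to one.
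\end{corollary}

The value $\rho/2$ is the threshold \eqref{eq:threshold}; Table~\ref{tab} lists some cases. The corollary covers the local alternatives of \citet{JZYS}. For $1/4<\alpha<\rho/2$, their test has limiting power $\tau$ against these alternatives under their assumptions, whereas ours has limiting power one.

\begin{table}[ht]
\centering
\caption{Detection threshold for $\alpha$ with $4n$ generator calls.}\label{tab}
\begin{tabular}{lccccc}
\toprule
$(d,s)$ & $(1,1)$ & $(2,1)$ & $(2,2)$ & $(5,2)$ & $(50,1)$\\
\midrule
\citet{JZYS} & $1/4$ & $1/4$ & $1/4$ & $1/4$ & $1/4$\\
$T^*$, Gaussian kernel & $3/8$ & $1/3$ & $3/8$ & $9/28$ & $13/51$\\
$T^*$, Laplacian kernel & $1/2$ & $3/8$ & $5/12$ & $1/3$ & $51/200$\\
\bottomrule
\end{tabular}
\end{table}

We turn to optimality. An \emph{instance} is a law of $(X,Y,Z)$ together with a pair of generators. The generators are arbitrary in (I) and $(s,L)$-smooth in (II) and (III). A \emph{test with budget $Q$} sees all $2n$ observations and accesses the generators only through at most $Q$ calls. At each call it may choose the generator, the covariate and the noise using the data, the earlier answers and auxiliary randomness. It has level $\tau$ if it rejects with probability at most $\tau$ in every instance that satisfies $H_0$.

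\begin{theorem}\label{th:lower}
Fix $\eta\in(0,1)$. Let $\theta=0$ in settings \textup{(I)} and \textup{(III)}, and fix any $\theta\in(0,1)$ in setting \textup{(II)}. There is $c>0$, depending also on $\eta$ and $\theta$, with the following property. For all $n,Q\ge1$, all $\epsilon_0\in[0,c]$ and every test with level $\tau$ and budget $Q$, there is an instance in which the test has power at most $\tau+\eta$ and
\begin{equation}\label{eq:lower}
\delta^2\ge\epsilon_0^2+\Gamma,\qquad \epsilon^2\le\epsilon_0^2+\theta^2\Gamma
\end{equation}
for some $\Gamma\ge c/\min(n,Q^\rho)$. In this instance $X$ and $Y$ are independent given $Z$, and $\wh\PP_{Y\mid Z}=\PP_{Y\mid Z}$.
\end{theorem}

\begin{remark}
For fixed $L$, Theorems~\ref{th:power} and~\ref{th:lower} locate the detection boundary at
\[
\delta^2-\epsilon^2\asymp n^{-1}+Q^{-\rho},
\]
up to a factor $\log(eQ)$ in the second term when $d_*=0$. If $\epsilon\le\theta\delta$ for a fixed $\theta\in(0,1)$, the minimax rate for $\delta$ is therefore $n^{-1/2}+Q^{-\rho/2}$, with the same proviso. Holding $\epsilon_0>0$ fixed shows that the constant in front of $\epsilon^2$ cannot be reduced. Setting (I) shows that some regularity is necessary: without it, the rate $Q^{-1/4}$ cannot be improved even by choosing the noise.

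The restriction $\theta>0$ in (II) is also necessary. A Gaussian density is bounded by a multiple of a product Cauchy density, so the Gaussian ECMMD is at most a multiple of the Laplacian ECMMD. When both fitted laws are exact, the test of setting (III) thus attains its faster rate for the Gaussian discrepancy too. Our optimality claim in (II) concerns accuracy measured by $\epsilon$, and we do not assert it under the stronger condition \eqref{eq:their}.
\end{remark}

\begin{remark}\label{rem:noise}
The proof of Lemma~\ref{lem:witness} uses the uniform law of $U$ only for the terms involving $\zeta$. For smooth fitted generators, Theorem~\ref{th:power} therefore holds for any known noise law on the cube, provided that law is used in \eqref{eq:I}. Now suppose the noise is standard normal and the fitted generators are $(s,L)$-smooth on $\R^d$. Clip each noise coordinate to $[-b,b]$, where $b^2=2\log(eQ)$, and rescale to the unit cube. This changes $\epsilon^2$ by $O(1/Q)$ and multiplies $L$ by at most $(2b)^s$. The upper bounds thus lose only logarithmic factors.
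\end{remark}

\section{Conclusion}

We have determined how many generator evaluations are needed to test the equality of two conditional distributions when no structure in the covariate is assumed. Any H\"older smoothness in the noise improves the rate $n^{-1/4}$ without additional evaluations, and the best exponent depends on the kernel. The proposed test has exact level for every generative model.

The results concern rates, and we report no numerical study. The test is randomized, takes $(s,L)$ as input, and has constants that can grow exponentially with the noise dimension. The budget counts generator calls only, and not arithmetic with the interpolating polynomials. We do not know whether the logarithmic factor at $d_*=0$ is needed.

\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{SM\arabic{section}}

\section{Proof of Lemma~\ref{lem:witness}}

In (II) and (III), the choice of $k$ gives
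\begin{equation}\label{eq:k}
k^{d_*}\le Q^{1-\rho},\qquad k^{d_*+s}\le\sqrt Q,\qquad k^{-d_*-2s}\le CQ^{-\rho}.
\end{equation}

\noindent\textit{Number of calls.}
Each generator is called $N$ times in (I), and $r^dk^d+N\le CLk^d$ times in (II).

In (III), regard $p$ as defined on every cube of side $1/k$, whether or not it is computed. Then $p$ and the values of $G$ at the reference points do not depend on $\psi$. A cube of level $\ell\ge1$ is visited only if the value at its parent's reference point is $h_{\ell-1}$-near. By \eqref{eq:near},
\begin{equation}\label{eq:visit}
\PP(\text{a given cube of level $\ell$ is visited}\mid Z,V)\le Ch_\ell .
\end{equation}
This also holds for $\ell=0$, since $h_0\ge2$. Similarly, a given cube of level $J$ has type (c) with probability at most $Ch_J$, and $p(U_j)$ is $2h$-near with probability at most $Ch$. The expected number of calls is thus at most
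\[
C\sum_{\ell=0}^J2^{\ell d}h_\ell+Ck^dh_J+CNh
\le CL\sum_{\ell=0}^J2^{\ell d_*}\le CL\Lambda k^{d_*}.
\]
The number of calls never exceeds $C(k^d+N)$, and $d\le d_*+s$. The claims about cost now follow from \eqref{eq:k}.

\smallskip
\noindent\textit{Bias and variance.}
Let $U$ be independent of $(Z,\psi,V)$. For $A\in\{X,Y\}$, take $G=\wh\bG_A(Z,\cdot)$ with its functions $f_0,f_1$, and put
\[
b_A^2=\E\|f_1(U)-\psi(G(U))\|^2,\qquad v_A=N^{-1}\E\|f_1(U)-f_0(U)\|^2 .
\]
Given $(Z,\psi,V)$, the two estimates \eqref{eq:I} are independent, and each has mean $\int f_1$. The projection defining $W$ does not increase the distance to $D$, because $\|D\|\le2$. By \eqref{eq:D} and the inequalities of Jensen and Minkowski,
\begin{equation}\label{eq:bv}
\E\|W-D\|^2\le(\epsilon+b_X+b_Y)^2+v_X+v_Y .
\end{equation}
In (I), $b_A=0$ and $v_A\le Q^{-1/2}$, which proves the claim.

For the other settings, put $E(u)=|G(u)-\bG_A^\circ(Z,u)|$. Let $q=2$ in (II) and $q=1$ in (III). The identity $\|\phi(x)-\phi(y)\|_\cH^2=2-2\cK(x,y)$ gives
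\[
\|\phi(x)-\phi(y)\|_\cH^2\asymp\min(1,|x-y|)^q .
\]
Hence $\E\min\{1,E(U)\}^q\le C\zeta^2$. Interpolation is linear, so \eqref{eq:interp} applied to $\bG_A^\circ(Z,\cdot)$ yields
\begin{equation}\label{eq:E}
|G(U)-p(U)|\le h+E^*,\qquad E^*=E(U)+C\sum_uE(u),
\end{equation}
where the sum runs over the nodes of the cube containing $U$. Given $Z$, each of these $r^d$ random nodes has density at most $r^d$. Therefore
\begin{equation}\label{eq:Estar}
\E\min(1,E^*)^q\le C\zeta^2 .
\end{equation}

In (II), $b_A=0$. By \eqref{eq:E} and \eqref{eq:Estar},
\[
v_A\le C(h^2+\zeta^2)/N\le CLk^{-d-2s}+C\zeta^2 .
\]
The claim follows from \eqref{eq:k} and \eqref{eq:bv}.

In (III), $f_1(U)\ne f_0(U)$ only if $p(U)$ is $2h$-near. Thus
\[
v_A\le Ch/N\le CLk^{-d_*-2s}\le CLQ^{-\rho}.
\]
Also $b_A^2=4\PP\{f_1(U)\ne\psi(G(U))\}$. This event can occur in two ways.

First, $U$ may lie in a settled cube of some level $\ell$. Let $U^{(\ell)}$ be the reference point of the level-$\ell$ cube containing $U$. It is uniform on $[0,1]^d$ and independent of $Z$. By \eqref{eq:near}, an error forces $|G(U)-G(U^{(\ell)})|>h_\ell$. The map $\bG_A^\circ(Z,\cdot)$ varies by at most $h_\ell/2$ on the cube, so
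\[
\max\{E(U),E(U^{(\ell)})\}>h_\ell/4 .
\]
The last event is determined by $(Z,U,V)$. The cube must also have been visited. By \eqref{eq:visit}, errors of this kind have total probability at most
\[
C\sum_{\ell=0}^Jh_\ell\,\PP\{E(U)>h_\ell/4\}\le C\,\E\min\{h_0,E(U)\}\le CL\zeta^2 ,
\]
where the first inequality sums a geometric series.

Second, $U$ may lie in a cube of type (c). An error then requires that $p(U)$ is not $2h$-near and that $\psi(p(U))\ne\psi(G(U))$. Hence $|G(U)-p(U)|>2h$. By \eqref{eq:E}, this gives $h<E^*$ and $|G(U)-p(U)|\le2E^*$. Consequently $p(U)$ is $2E^*$-near. Since $(p(U),E^*)$ is independent of $\psi$, the probability of this event is at most $C\,\E\min(1,E^*)\le C\zeta^2$.

Thus $b_A^2\le CL\zeta^2$, and \eqref{eq:bv} completes the proof.\qed

\section{Proof of Theorem~\ref{th:null}}

Condition on the covariates, the features and all auxiliary variables used to compute the $W_i$. The $W_i$ are then fixed, including those set to zero by the budget rule, because their computation never uses the test responses. The $S_i$ are conditionally independent, and under $H_0$ they have conditional mean zero. By \eqref{eq:F}, $F_i(t)$ is a bounded martingale in $i$. Hence $\PP(P^*\le t)=\E F_m(t)=t$ for every $t\in[0,1]$, and $T^*$ is standard normal.\qed

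\section{Proofs of Theorem~\ref{th:power} and Corollary~\ref{cor}}

First consider the procedure without the budget rule. The $S_i$ are then i.i.d. Let $t_i=F_i(\tau)\in(0,1)$ and $O_i=(1-t_i)/t_i$. From \eqref{eq:F} and $|S_i|\le1/4$,
\[
\frac{O_i}{O_{i-1}}=\frac{1-S_it_{i-1}}{1+S_i(1-t_{i-1})}
=1-S_i+\frac{S_i^2(1-t_{i-1})}{1+S_i(1-t_{i-1})}\le1-S_i+2S_i^2 .
\]
We have $\E S_i=\E\langle D,W\rangle/16$ and $\E S_i^2\le\E\|W\|^2/64$. Therefore
\[
\E(S_i-2S_i^2)\ge\frac{2\E\langle D,W\rangle-\E\|W\|^2}{32}=\frac{\delta^2-\E\|W-D\|^2}{32}.
\]
Put $\Delta=\delta^2-(\epsilon+C_2\sqrt L\,\zeta)^2$. We may assume $\Delta>0$, since the theorem is trivial otherwise. By independence and Lemma~\ref{lem:witness}, the probability of not rejecting is
\[
\E(1-t_m)\le\E O_m\le\tau^{-1}\exp\{-m\Delta/32+CmLQ^{-\rho}\}.
\]
The definition of $m$ gives $mLQ^{-\rho}\le C$ and $m+1\ge cn_*$. As $\Delta\le4$, the last bound is at most $C\tau^{-1}e^{-cn_*\Delta}$.

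The budget rule changes the outcome only if the total cost exceeds $Q$. The costs $K_1,\dots,K_m$ of the $W_i$ are independent, and $\sum_i\E K_i\le Q/2$. In (I) and (II) they are deterministic, so the budget is never exceeded. In (III) they lie in $[0,b]$ with $b=C\sqrt Q$. Using $e^x\le1+(e-1)x$ on $[0,1]$, we obtain
\[
\PP\Big(\sum_iK_i>Q\Big)\le e^{-Q/b}\prod_i\E e^{K_i/b}\le\exp\Big\{-\frac{(3-e)Q}{2b}\Big\}\le e^{-c\sqrt Q}.
\]
This proves Theorem~\ref{th:power}.

For the corollary, \eqref{eq:their} and the inequalities of Jensen and Markov give $\epsilon=o_p(n^{-\alpha})$. Assumption~\ref{ass} holds with $\zeta=0$ if the fitted generators are smooth, and with $\zeta=o_p(n^{-\alpha})$ if the true ones are. Hence $\Delta\ge\delta^2/2$ with probability tending to one. Moreover $n_*\ge cn^\rho/(L\log n)$ for $n\ge2$, so $n_*\delta^2\to\infty$. The conditional probability of not rejecting tends to zero in probability, and bounded convergence finishes the proof.\qed

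\section{Proof of Theorem~\ref{th:lower}}

We hide the direction of the discrepancy at each covariate in the average of $B$ signs, of which one call reveals at most one. For $\sigma\in\{-1,1\}^B$, let $\bar\sigma$ be the average of its coordinates. Call a map on $[0,1]^d$ \emph{admissible} if it is measurable and, in (II) and (III), $(s,1)$-smooth.

\begin{lemma}\label{lem:signs}
Let $P_0$ be a law on $\R^{d_X}$, and let $\nu,\wh\nu,\nu_0$ be signed measures of total mass zero. Suppose that
\begin{gather*}
|d\nu/dP_0|\le b\le\tfrac12,\qquad |d\nu_0/dP_0|\le\tfrac12,\qquad \|\nu_0\|_\cK=\epsilon_0,\\
\|\nu\|_\cK>0,\qquad \|\wh\nu-\nu\|_\cK\le\tfrac\theta2\|\nu\|_\cK .
\end{gather*}
Let $G_0$ and $G_\sigma$, $\sigma\in\{-1,1\}^B$, be admissible maps with $G_0(U)\sim P_0$ and $G_\sigma(U)\sim P_0+\bar\sigma\wh\nu$. Suppose that for each $u$, the value $G_\sigma(u)$ depends on at most one coordinate of $\sigma$. If
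\begin{equation}\label{eq:KL}
b^2\min(2n/B,\ 4Q/B^2)\le\eta^2/2,
\end{equation}
then every test with level $\tau$ and budget $Q$ has power at most $\tau+\eta$ in some instance satisfying \eqref{eq:lower} with $\Gamma=\|\nu\|_\cK^2/(2B)$. In this instance the responses are conditionally independent and the fitted law of $Y$ is exact.
\end{lemma}

\begin{proof}
Let $Z$ be uniform on a set of $R$ points, where $R$ will be large. For each such point $z$, draw $\sigma_z\in\{-1,1\}^B$ and $\xi_z\in\{-1,1\}$, with all signs independent and fair. Set $\wh\bG_X(z,\cdot)=G_{\sigma_z}$ and $\wh\bG_Y(z,\cdot)=G_0$. At all other covariate values, let both generators equal $G_0$.

Under the null, $X$ and $Y$ are independent draws from $P_0$, independent of $Z$. Under the alternative they are conditionally independent, with
\[
\PP_{X\mid z}=P_0+\bar\sigma_z\nu+\xi_z\nu_0,\qquad \PP_{Y\mid z}=P_0 .
\]
As $R\to\infty$, the law of large numbers gives, under the alternative,
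\[
\delta^2\xrightarrow{p}\epsilon_0^2+2\Gamma,\qquad
\epsilon^2\xrightarrow{p}\epsilon_0^2+\|\wh\nu-\nu\|_\cK^2/B\le\epsilon_0^2+\theta^2\Gamma/2 .
\]
If $\theta=0$, then $\epsilon=\epsilon_0$ for every choice of signs. Thus \eqref{eq:lower} holds with prior probability tending to one.

We now compare the two experiments with the signs random. Condition on the covariates $Z_1,\dots,Z_{2n}$ and assume that they are distinct; this fails with probability at most $2n^2/R$. The generators do not involve the $\xi_z$, so we integrate these signs out. With $f=d\nu/dP_0$, the likelihood ratio of the responses and the $\sigma_z$ is
\begin{equation}\label{eq:LR}
\prod_{i=1}^{2n}\{1+f(X_i)\bar\sigma_{Z_i}\}.
\end{equation}
Its average over the signs is one, so the data have the same law in both experiments. Given the data, the signs are uniform under the null and have density \eqref{eq:LR} under the alternative.

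Condition also on the data and on the auxiliary randomness of the test. We may let each call reveal the sign on which its answer depends, since this only adds information. Let $\mathrm{KL}$ be the Kullback--Leibler divergence of the revealed sequence under the alternative from that under the null. The sequence is a function of all the signs. Data processing and the chi-squared bound for each factor of \eqref{eq:LR} give
\[
\mathrm{KL}\le\sum_{i=1}^{2n}f(X_i)^2/B\le2nb^2/B .
\]

For a second bound, suppose a call reveals a new sign at $Z_i$. Let $\Sigma$ be the sum of the signs already revealed there. The choice of call is a function of the past, so by \eqref{eq:LR} the new sign has conditional mean
\[
\frac{f(X_i)/B}{1+f(X_i)\Sigma/B}
\]
under the alternative. This is at most $2b/B$ in absolute value. Under the null the sign is fair. A sign with mean $x$ has divergence at most $x^2$ from a fair sign. Repeated signs and signs at unobserved covariates contribute nothing. The chain rule therefore gives $\mathrm{KL}\le4Qb^2/B^2$.

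By \eqref{eq:KL} and Pinsker's inequality, the power averaged over the prior is at most $\tau+\eta/2+2n^2/R$. For large $R$, some choice of signs consequently satisfies \eqref{eq:lower} and has power at most $\tau+\eta$.
\end{proof}

It remains to construct the maps. Fix a nonzero infinitely differentiable function $\chi$ with compact support in $(0,1)$ and $0\le\chi\le1$. Let $e_1$ be the first coordinate vector of $\R^{d_X}$, and let $\{x\}$ be the fractional part of $x$. Below, $k$ denotes a multiple of $8$, and $a=a_0k^{-s}$ with a small constant $a_0>0$. In setting (I) we read $s=0$.

We use the following observation. If the derivatives of order $j$ of a smooth function are bounded by $Cak^j$ for $0\le j\le r$, then the function satisfies both H\"older conditions with constant $Ca_0$. To see this, use the mean value theorem when $|u-u'|\le1/k$, and the uniform bounds otherwise.

\smallskip
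\noindent\textit{Construction 1: setting (I).}
Choose points $x_1,x_{-1}$ with $\phi(x_1)\ne\phi(x_{-1})$, and let $P_0$ be uniform on them. Let $G_0$ be any map with this law. Divide the region $u_1<a$ into $B=k$ slabs of equal volume, and let $G_\sigma=x_{\sigma_j}$ on slab $j$. Divide the rest of the cube equally between the two values, in a fixed way. Then
\[
\nu=\wh\nu=\tfrac a2(\iota_{x_1}-\iota_{x_{-1}}),\qquad b=a,\qquad \|\nu\|_\cK\ge ca .
\]

\smallskip
\noindent\textit{Construction 2: setting (III), when $s\ge1$ or $n\le Q^\rho$.}
For small $|t|$, let $H(t,\cdot)$ be the inverse of the distribution function $x\mapsto x+t\chi(x)$ on $[0,1]$. By the implicit function theorem, $H(t,x)=x+tH_1(t,x)$ with $H_1$ smooth. Divide $[0,1]^{d-1}$ into $B=k^{d-1}$ cubes of side $1/k$. Put $w(u)=\prod_{l=2}^d\chi(\{ku_l\})$, where $B=1$ and $w=1$ if $d=1$. When $(u_2,\dots,u_d)$ lies in cube $j$, set
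\[
G_\sigma(u)=\tfrac12H(a\sigma_jw(u),u_1)\,e_1,\qquad G_0(u)=\tfrac12u_1e_1 .
\]
The function $w$ vanishes near the boundaries between cubes, so $G_\sigma$ is smooth. The chain rule and the observation above show that these maps are admissible for small $a_0$.

The first coordinate of $2G_\sigma(U)$ has density $1+a\bar\sigma\bar w\chi'$ on $[0,1]$, where $\bar w=\E w(U)>0$ does not depend on $k$. We may therefore take $\nu=\wh\nu$ to be the image of $a\bar w\chi'(x)\,dx$ under $x\mapsto xe_1/2$. Again $b\le Ca$ and $\|\nu\|_\cK\ge ca$.

\smallskip
\noindent\textit{Construction 3: setting (II).}
Fix a smooth function $g$ on $[0,1]$ that equals $-1$ on $[0,1/8]$, equals $1$ on $[1/4,3/8]$, and vanishes on $[1/2,1]$. Now put $w(u)=\prod_{l=1}^d\chi(\{ku_l\})$ and $\bar w=\E w(U)$. Divide $[0,1]^d$ into cubes of side $1/k$ and give each a label:
\begin{itemize}
\item the cubes with $u_1<1/2$ have label $0$;
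\item the cubes with $1/2<u_1<3/4$ have fixed labels $\pm1$, equally many of each;
\item the $B=k^d/4$ cubes with $u_1>3/4$ have labels $\sigma_1,\dots,\sigma_B$.
\end{itemize}
Let $\sigma(u)$ be the label at $u$. For a small constant $t>0$, set
\[
G_\sigma(u)=\big(tg(u_1)+a\sigma(u)w(u)\big)e_1 .
\]
As $B$ is even, we can let $G_0$ be one of these maps with $\bar\sigma=0$. The maps are admissible when $t$ and $a_0$ are small. If $\pi_\pm$ is the law of $\pm aw(U)e_1$, then
\begin{equation}\label{eq:P0}
\wh\nu=\tfrac18(\pi_+-\pi_-),\qquad
P_0\ge\tfrac18(\iota_{te_1}+\iota_{-te_1})+\tfrac14(\pi_++\pi_-).
\end{equation}
Take $\nu=\{a\bar w/(8t)\}(\iota_{te_1}-\iota_{-te_1})$, where the braces denote ordinary grouping. Then we may take $b=a/t$.

For the Gaussian kernel, $x\mapsto\phi(xe_1)$ is differentiable at zero in $\cH$, with a derivative $\dot\phi$ of norm $1/\gamma$. Hence both $\int\phi\,d\nu$ and $\int\phi\,d\wh\nu$ equal $(a\bar w/4)(\dot\phi+o(1))$ as $t\to0$, uniformly over $a\le t$. We fix $t$ so small that $\|\wh\nu-\nu\|_\cK\le\theta\|\nu\|_\cK/2$, and require $a_0\le t/2$. Once more $b\le Ca$ and $\|\nu\|_\cK\ge ca$, with constants that may depend on $\theta$.

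\smallskip
\noindent\textit{Choice of $k$ in Constructions 1--3.}
In these constructions $B\asymp k^q$, with $q=1$, $d-1$ and $d$, respectively. Let $n_0=\min(n,Q^\rho)$, and let $k$ be the least multiple of $8$ with $k^{q+2s}\ge n_0$. The left side of \eqref{eq:KL} is at most
\[
Ca_0^2\min(nk^{-q-2s},\ Qk^{-2q-2s}).
\]
If $n\le Q^\rho$, the first term of the minimum is at most one. Otherwise $\rho=(q+2s)/(2q+2s)$ in each case under consideration, so the second term is at most one. Thus \eqref{eq:KL} and $b\le1/2$ hold when $a_0$ is small enough. Moreover,
\[
\Gamma\ge ca_0^2k^{-q-2s}\ge c/n_0 .
\]
Take $\nu_0=\epsilon_0\nu/\|\nu\|_\cK$. Its density with respect to $P_0$ is bounded by $C\epsilon_0$, which is at most $1/2$ for small $\epsilon_0$. Lemma~\ref{lem:signs} gives the theorem in these cases.

\smallskip
\noindent\textit{The remaining case: setting (III), with $s<1$ and $n>Q^\rho$.}
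Here $\rho=(d+s)/(2d)$. Use the maps of Construction~3 with small fixed $t$ and $a_0$, but take $\nu=\wh\nu$. By \eqref{eq:P0}, we may take $b=1/2$. For independent copies $w,w'$ of $w(U)$,
\[
\|\nu\|_\cK^2=\tfrac18\E\big[e^{-a|w-w'|/\gamma}-e^{-a(w+w')/\gamma}\big]\ge ca\,\E\min(w,w')\ge ca .
\]
Let $k$ be the least multiple of $8$ for which $B^2\ge2Q/\eta^2$. Then \eqref{eq:KL} holds, and
\[
\Gamma\ge ck^{-s-d}\ge cQ^{-(s+d)/(2d)}=cQ^{-\rho}.
\]
Finally, let $\nu_0$ be the multiple of $\iota_{te_1}-\iota_{-te_1}$ with norm $\epsilon_0$. By \eqref{eq:P0}, its density is bounded by $1/2$ for small $\epsilon_0$. Lemma~\ref{lem:signs} applies, and the proof is complete.\qed

\end{document}
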